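\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\Recent}{\mathrm{Recent}_b}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\nest}{\mathrel{\triangleright}}
\newcommand{\tr}[1]{\lfloor #1\rfloor}
\newcommand{\MSOFO}{\textup{\texttt{MSO-FO}}}
\newcommand{\MSONW}{\ensuremath{\mathtt{MSO}_{\mathtt{NW}}}}

\title{\textbf{A Short Proof of the Decidability of\\ Recency-Bounded Model Checking}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database manipulating system (DMS) updates a relational database by actions that have first-order guards and may introduce fresh values. A run is $b$-recency-bounded if each action takes its parameters among the $b$ most recently introduced values still in the database. Abdulla, Aiswarya, Atig, Montali and Rezine proved that one can decide whether all such runs satisfy a sentence of \MSOFO, a monadic second-order logic with first-order quantification over data. We give a short proof of their theorem in its full generality. Like the original, it uses one outside result, the decidability of MSO over infinite nested words. Unlike the original, it does not simulate the active domain by a stack, so no such simulation has to be verified. We list the recent values of each step and join consecutive occurrences across steps. These edges cannot cross, because everything under an edge is younger than the value at its ends. Each value is named by the position where it is created, which makes freshness automatic and turns data variables into position variables.
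\end{abstract}

\section{Introduction}

Processes that read and write a relational database have infinitely many states, and their verification is undecidable unless something is restricted~\cite{CDM13}. One line of work lets a process query a read-only database and limits what it can write~\cite{DHPV09}. A second line allows general updates, but bounds the number of values stored at any moment~\cite{BLP12,BCDDM13}.

Abdulla, Aiswarya, Atig, Montali and Rezine~\cite{AAAMR16} restrict the runs instead. Their \emph{database manipulating systems} may build databases of any size and inspect them by arbitrary first-order queries. The analysis covers the runs in which, apart from fresh values, each action touches only the $b$ youngest values of the current database. Their main theorem states that model checking these runs against the logic \MSOFO{} is decidable.

Their proof keeps the active domain on the stack of a nested word. For each step, the word guesses how many values are recent and which of them survive the update. A wrong guess corrupts the stack, so formulae are needed to check both guesses against the database. The database is itself read off the stack, and the correctness of the checks is therefore argued at the first faulty step. The link with concrete runs goes through a symbolic abstraction, canonical runs and a partial concretization map.

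In this paper we prove the same theorem without these components. We keep nested words as the target of the reduction, and rely on two observations.
\begin{itemize}
\item \emph{The nesting comes from age alone.} List the recent values of each step from young to old and back, followed by the fresh ones, and join consecutive occurrences of a value in different steps. Every value under an edge is younger than the value at its ends, so two edges cannot cross. The word never has to say whether a value that stops occurring was deleted or merely ceased to be recent.
\item \emph{Decoding needs no consistency conditions.} Take the positions of the word as data values, and evaluate a variable by following edges backwards as far as possible. Whatever the edges are, this gives a sequence of database updates in which fresh values are distinct and are ordered by age. It remains only to ask whether each action was allowed, and this is a transcription of the definition.
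\end{itemize}

Sections~\ref{sec:prelim}--\ref{sec:recency} recall the setting of~\cite{AAAMR16}, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:related} says which ingredients are inherited. The conclusion of~\cite{AAAMR16} asks whether decidability persists when recency refers to the last access to a value. Appendix~\ref{app:access} shows that it does, when an access means a use as a parameter or as a fresh input.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Databases.}
Data values come from a countably infinite domain. Systems and specifications compare them only for equality, so we take this domain to be $\Nat$. A \emph{schema} $\mathcal R$ is a finite set of relation names $R/a$ with arities $a\ge 0$. An \emph{instance} $I$ is a finite set of facts $R(e_1,\dots,e_a)$. The values occurring in these facts are \emph{active} in $I$, and form the set $\adom(I)$.

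\paragraph{Queries.}
A \emph{query} is a first-order formula over $\mathcal R$, with equality and without constants. Its quantifiers range over the active domain. We write $I,\sigma\models Q$ if $Q$ holds in $I$ under the assignment $\sigma$.

\section{Framework}\label{sec:framework}

A \emph{database manipulating system} (DMS) $\sys$ consists of an initial instance $I_0$ and a finite set of actions. The instance $I_0$ contains only nullary facts, so $\adom(I_0)=\emptyset$. An \emph{action} $\alpha$ has
\begin{itemize}
\item a query $Q_\alpha$, its \emph{guard}, whose free variables $\vec u_\alpha$ are its \emph{parameters};
\item a list $v_1,\dots,v_k$ of further variables, its \emph{fresh variables};
\item a finite set $\mathit{Del}_\alpha$ of relational atoms over the parameters;
\item a finite set $\mathit{Add}_\alpha$ of relational atoms over the parameters and fresh variables, in which each fresh variable occurs.
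\end{itemize}

\paragraph{Execution semantics.}
We separate the effect of an action from the question whether it is allowed. A \emph{trace} is any sequence $(\alpha_t,\sigma_t)_{t\ge0}$ in which $\alpha_t$ is an action and $\sigma_t$ assigns values to its parameters and fresh variables. Every trace \emph{generates} a sequence of instances, starting from $I_0$, by
\begin{equation}\label{eq:update}
I_{t+1}=\bigl(I_t\setminus\sigma_t(\mathit{Del}_{\alpha_t})\bigr)\cup\sigma_t(\mathit{Add}_{\alpha_t}).
\end{equation}
We say that the values $\sigma_t(v_j)$ are \emph{born} at step $t$. A trace is an \emph{execution} if
\begin{itemize}
\item[(E1)] the values $\sigma_t(v_j)$ are distinct for distinct pairs $(t,j)$, and
\item[(E2)] for every $t$, $\sigma_t$ maps the parameters into $\adom(I_t)$, and $I_t,\sigma_t\models Q_{\alpha_t}$.
\end{itemize}
Condition (E1) is the freshness requirement, which~\cite{AAAMR16} states with history sets. A \emph{run} is the sequence of instances generated by an execution.

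In an execution, every value of $\adom(I_{t+1})$ is in $\adom(I_t)$ or is born at step $t$. Going backwards in time, and using $\adom(I_0)=\emptyset$, we obtain:
\begin{itemize}
\item[(P)] A value active in $I_t$ was born at a step $s<t$, and is active in $I_r$ for all $s<r\le t$.
\end{itemize}

\begin{example}\label{ex:run}
Let $\mathcal R=\{R/1\}$ and $I_0=\emptyset$. Action $\alpha$ has guard $\mathsf{true}$ and adds $R(v_1)$. Action $\beta$ has guard $R(u)$ and deletes $R(u)$. Showing only the content of $R$, a run may begin with
\[
\emptyset\xrightarrow{\alpha}\{d_1\}\xrightarrow{\alpha}\{d_1,d_2\}\xrightarrow{\alpha}\{d_1,d_2,d_3\}\xrightarrow{\beta}\{d_1,d_3\}\xrightarrow{\beta}\{d_3\}.
\]
\end{example}

\section{MSO Logic for DMS}\label{sec:logic}

\paragraph{Syntax.}
The logic \MSOFO{} has time variables $x,y$, set variables $X$ and data variables $u$. With $Q$ ranging over queries, its formulae are
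\[
\phi::=Q@x\mid x<y\mid x\in X\mid\neg\phi\mid\phi\wedge\phi\mid\exists x.\phi\mid\exists X.\phi\mid\exists^g u.\phi .
\]

\paragraph{Semantics.}
On a sequence $I_0,I_1,\dots$ of instances, time variables denote indices and set variables denote sets of indices. The atom $Q@x$ says that $Q$ holds in $I_x$ under the current assignment of data variables.\footnote{One may also require the free variables of $Q$ to be active in $I_x$, as in Appendix~B of the extended version of~\cite{AAAMR16}. Being active is expressible by a query, so this reading amounts to adding conjuncts to $Q$.} The quantifier $\exists^g$ ranges over $\bigcup_t\adom(I_t)$.

\section{Recency-Boundedness}\label{sec:recency}

In an execution, $\sigma_s(v_i)$ is \emph{older} than $\sigma_t(v_j)$, and the latter is \emph{younger}, if $(s,i)$ precedes $(t,j)$ lexicographically. This is the order of the sequence numbers of~\cite{AAAMR16}. Let $\Recent(t)$ consist of the $b$ youngest values of $\adom(I_t)$, or of all of them if there are fewer than $b$. An execution, and its run, is \emph{$b$-bounded} if every $\sigma_t$ maps the parameters into $\Recent(t)$. Guards still quantify over the whole active domain. The steps of Example~\ref{ex:run} respect the bound $2$, since $d_1$ becomes recent again once $d_2$ is deleted.

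Actions and specifications contain no constants. An injective renaming of values therefore turns a $b$-bounded execution into a $b$-bounded execution whose run satisfies the same sentences.

\begin{theorem}[\cite{AAAMR16}]\label{thm:main}
Given a DMS $\sys$, an \MSOFO{} sentence $\phi$ and $b\in\Nat$, it is decidable whether every $b$-bounded run of $\sys$ satisfies $\phi$.
\end{theorem}

\section{Decidability of Recency-Bounded Model Checking}\label{sec:proof}

After recalling nested words, we read a trace off every nested word of a fixed shape (Section~\ref{sec:decode}). We show that all $b$-bounded executions arise in this way, up to renaming (Section~\ref{sec:encode}). We then express the specification (Section~\ref{sec:translate}) and the property of being a $b$-bounded execution (Section~\ref{sec:valid}).

\subsection{Nested words}

A \emph{nested word} is an infinite word over a finite alphabet, with positions $\Nat$, together with a set of \emph{edges} $p\nest q$, where $p<q$. No position lies on two edges, and no two edges $p\nest q$ and $p'\nest q'$ \emph{cross}, that is, satisfy $p<p'<q<q'$. The logic \MSONW{} is monadic second-order logic over the positions, with $<$, $\nest$ and a predicate $a(x)$ for each letter $a$. We freely use equality, constant offsets $x\pm i$ and the quantifier ``there are at least $b$'', all of which are first-order definable.

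\begin{fact}[Alur and Madhusudan~\cite{AM09}]\label{fact:nw}
It is decidable whether a given \MSONW{} sentence holds in some nested word.\footnote{The nested words of~\cite{AM09} may also have pending edges, which have only one endpoint. Erasing them changes none of our atomic formulae, so they do not affect satisfiability.}
\end{fact}

\subsection{Reading a nested word as a trace}\label{sec:decode}

Fix $\sys$ and $b$, and let $n$ be the largest number of fresh variables of an action. Let $A$ be the finite set of pairs $\langle\alpha,\pi\rangle$ in which $\alpha$ is an action, and $\pi$ maps each parameter of $\alpha$ into $\{1,\dots,b\}$ and each fresh variable $v_j$ to $b+j$. A \emph{code} is a nested word whose letters form a word in
\[
\bigl(\#^{\,b}\;A\;\#^{\,b+n}\bigr)^\omega .
\]
There is no further condition on its edges. The factors of this product are the \emph{blocks}, numbered from $0$. The letter from $A$ in block $t$ stands at the \emph{head} $h_t=(2b+n+1)t+b$. The positions of a block before its head are \emph{left} positions, and those after it are \emph{right} positions. The last $n$ right positions are \emph{birth} positions.

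For all $t$ and all $1\le i\le b$, define \emph{pointers}
\[
h_t+i\;\to\;h_t-i,\qquad\qquad h_t-i\;\to\;p\quad\text{if }p\nest h_t-i .
\]
Each position has at most one outgoing pointer, and it leads to a smaller position. The path of pointers from $p$ thus ends at a unique position $\rt(p)$. If $h_t$ has the letter $\langle\alpha_t,\pi_t\rangle$, put
\[
\sigma_t(z)=\rt\bigl(h_t+\pi_t(z)\bigr)
\]
for every parameter or fresh variable $z$ of $\alpha_t$. This defines the \emph{trace of the code}. Birth positions have no outgoing pointer, so
\begin{equation}\label{eq:birth}
\sigma_t(v_j)=h_t+b+j .
\end{equation}
Hence the trace of every code satisfies (E1), and its values are born in increasing order.

\subsection{Encoding a run as a nested word}\label{sec:encode}

\begin{lemma}\label{lem:encode}
Up to an injective renaming of values, every $b$-bounded execution is the trace of a code.
\end{lemma}

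\begin{proof}
By (E1) and (P), each value used in the execution is born exactly once. Rename the values so that \eqref{eq:birth} holds. Then ``older'' means ``smaller''.

We write values on some positions, as an aid to choosing the edges. If $\Recent(t)=\{e_1<\dots<e_m\}$, write $e_i$ on both $h_t-i$ and $h_t+i$. Write each value $h_t+b+j$ born at step $t$ on the position $h_t+b+j$. On each side of a head, the values now increase with the distance from the head.

For each left position $q$ that carries a value, let $p$ be the last position before $q$ with the same value, and put $p\nest q$. This position exists by (P). It lies in an earlier block, because the left values of a block are distinct. It is a right position, because each left value is repeated on the right of its block. So edges lead from right positions to left positions and join consecutive occurrences of a value. In particular, no position lies on two edges.

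To see that edges do not cross, we show:
\begin{itemize}
\item[$(*)$] \emph{If the ends of $p\nest q$ carry $e$, and a position strictly between them carries $f$, then $e<f$.}
\end{itemize}
If the position of $f$ is in the block of $p$ or of $q$, then it is on the same side of the head as that endpoint and farther out, so $e<f$. Otherwise it is in a block $r$ strictly between these two blocks. The value $e$ is born before step $r$ and is active at the step of $q$, so $e\in\adom(I_r)$ by (P). It is not written in block $r$, so $e\notin\Recent(r)$. But $f$ is in $\Recent(r)$ or is born at step $r$. Hence $e<f$, which proves $(*)$.

Two crossing edges would each have an endpoint strictly inside the other, and $(*)$ would make each of their values smaller than the other. So the edges are those of a nested word.

Label $h_t$ with $\langle\alpha_t,\pi_t\rangle$, where $\pi_t$ sends a parameter $u$ to the index $i$ with $\sigma_t(u)=e_i$. This index exists because the execution is $b$-bounded. Label all other positions with $\#$. In the resulting code, a position carrying $e$ either is the birth position $e$ or points to another position carrying $e$. Its root is therefore $e$. Since $h_t+\pi_t(z)$ carries $\sigma_t(z)$, the trace of the code is the given execution.
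\end{proof}

\begin{example}
For Example~\ref{ex:run}, with $b=2$ and $n=1$, the values $d_1,d_2,d_3$ become $5,11,17$. The first five blocks carry the following values, with the action shown at the head.
\[
\begin{array}{c|c|cccccc}
t&h_t&h_t-2&h_t-1&h_t&h_t+1&h_t+2&h_t+3\\\hline
0&2&\cdot&\cdot&\alpha&\cdot&\cdot&5\\
1&8&\cdot&5&\alpha&5&\cdot&11\\
2&14&11&5&\alpha&5&11&17\\
3&20&17&11&\beta&11&17&\cdot\\
4&26&17&5&\beta&5&17&\cdot
\end{array}
\]
The edges among them are $5\nest7$, $9\nest13$, $11\nest12$, $15\nest25$, $16\nest19$, $17\nest18$ and $22\nest24$. The parameter of step $4$ is recovered along $27\to25\to15\to13\to9\to7\to5$.
\end{example}

\subsection{Translating specifications}\label{sec:translate}

The values in the trace of a code are positions, so we treat data variables as position variables. Time $t$ is represented by $h_t$. Bound variables are renamed where needed to avoid clashes.

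\begin{lemma}\label{lem:translate}
For each query $Q$ and each \MSOFO{} sentence $\phi$ one can compute \MSONW{} formulae $\tr{Q}_x$ and $\tr{\phi}$ with the following property. Take any code, and let $I_0,I_1,\dots$ be generated by its trace. Then $\tr{Q}_x$ holds under $\sigma$ and $x=h_t$ iff $I_t,\sigma\models Q$. Moreover, $\tr{\phi}$ holds iff $I_0,I_1,\dots$ satisfies $\phi$.
\end{lemma}

\begin{proof}
The heads are the positions not labelled $\#$, so the pointer relation is first-order definable. The equation $\rt(x)=w$ is then expressed by
\[
\neg\exists y.\,(w\to y)\ \wedge\ \forall X.\Bigl(\bigl[x\in X\wedge\forall y,y'.\,\bigl(y\in X\wedge(y\to y')\Rightarrow y'\in X\bigr)\bigr]\Rightarrow w\in X\Bigr).
\]
The next formula says that $x$ is a head whose step adds the fact $R(\vec w)$:
\[
\mathsf{Add}_R(x,\vec w)\equiv\bigvee_{\langle\alpha,\pi\rangle\in A}\ \bigvee_{R(z_1,\dots,z_a)\in\mathit{Add}_\alpha}\Bigl(\langle\alpha,\pi\rangle(x)\wedge\bigwedge_{i=1}^a\rt(x+\pi(z_i))=w_i\Bigr).
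\]
Define $\mathsf{Del}_R$ in the same way from $\mathit{Del}_\alpha$. By \eqref{eq:update}, a fact is in $I_t$ iff it was added at an earlier step and not deleted at any step in between, or it is in $I_0$ and was not deleted before step $t$. For $x=h_t$, the statement $R(\vec w)\in I_t$ is therefore expressed by
\begin{align*}
\mathsf{Rel}_R(x,\vec w)\equiv{}&\exists y<x.\,\Bigl(\mathsf{Add}_R(y,\vec w)\wedge\neg\exists y'.\,\bigl(y<y'<x\wedge\mathsf{Del}_R(y',\vec w)\bigr)\Bigr)\\
&\vee\ \Bigl(\mathsf{init}_R\wedge\neg\exists y<x.\,\mathsf{Del}_R(y,\vec w)\Bigr),
\end{align*}
where the constant $\mathsf{init}_R$ is true iff $R$ is nullary and holds in $I_0$. The statement $u\in\adom(I_t)$ is expressed by
\[
\mathsf{Active}(x,u)\equiv\bigvee_{R/a\in\mathcal R}\exists\vec w.\,\Bigl(\mathsf{Rel}_R(x,\vec w)\wedge\bigvee_{i=1}^a w_i=u\Bigr).
\]

To obtain $\tr{Q}_x$, replace each atom $R(\vec w)$ by $\mathsf{Rel}_R(x,\vec w)$ and restrict each quantified variable $u$ to $\mathsf{Active}(x,u)$. Equalities stay as they are. To obtain $\tr{\phi}$, replace each $Q@x$ by $\tr{Q}_x$, restrict time and set quantifiers to heads and sets of heads, and let $\exists^g u$ range over the positions $u$ that satisfy $\mathsf{Active}(y,u)$ for some head $y$. Since $t\mapsto h_t$ is an order-preserving bijection onto the heads, both equivalences follow by induction on formulae.
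\end{proof}

\subsection{Expressing valid codes}\label{sec:valid}

Lemma~\ref{lem:translate} holds for every code, whether or not its trace is an execution. We can thus use it to test the steps of the trace. Put
\begin{align*}
\mathsf{Rec}(x,u)&\equiv\mathsf{Active}(x,u)\wedge\neg\exists^{\ge b}w.\,\bigl(u<w\wedge\mathsf{Active}(x,w)\bigr),\\
\mathsf{Valid}&\equiv\forall x.\bigwedge_{\langle\alpha,\pi\rangle\in A}\Bigl(\langle\alpha,\pi\rangle(x)\Rightarrow\exists\vec u_\alpha.\Bigl[\tr{Q_\alpha}_x\wedge\bigwedge_{u\in\vec u_\alpha}\bigl(\rt(x+\pi(u))=u\wedge\mathsf{Rec}(x,u)\bigr)\Bigr]\Bigr).
\end{align*}

\begin{lemma}\label{lem:valid}
A code satisfies $\mathsf{Valid}$ iff its trace is a $b$-bounded execution.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:translate} and the meaning of $\mathsf{Active}$, the sentence says that (E2) holds and that, at every step, fewer than $b$ active values exceed any given parameter. Condition (E1) always holds, by \eqref{eq:birth}. So the trace is an execution iff (E2) holds. In that case every active value has been born, and by \eqref{eq:birth} larger means younger. The remaining condition is then $b$-boundedness.
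\end{proof}

\subsection{Concluding the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Over the alphabet $A\cup\{\#\}$, let $\mathsf{Code}$ say that the first letter from $A$ is at position $b$, and that each such letter is followed by the next one at distance $2b+n+1$. This sentence defines the codes. By Lemmas~\ref{lem:translate} and~\ref{lem:valid}, a model of
\[
\mathsf{Code}\wedge\mathsf{Valid}\wedge\neg\tr{\phi}
\]
is exactly a code whose trace is a $b$-bounded execution with a run violating $\phi$. By Lemma~\ref{lem:encode}, such a code exists iff some $b$-bounded run violates $\phi$. The sentence is computable from $\sys$, $\phi$ and $b$, and its satisfiability is decidable by Fact~\ref{fact:nw}.
\end{proof}

\section{Related Work}\label{sec:related}

The model, the logic and Theorem~\ref{thm:main} are due to Abdulla et al.~\cite{AAAMR16}, whose proof is the only earlier one known to us. Several of our ingredients come from it: the reduction to nested words, one block per step that passes through the recent values in two opposite orders, letters that refer to parameters by their rank, the tracking of values by a transitive closure, and the description of a fact as added and not deleted since. We use none of its lemmas.

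The difference lies in what the nested word has to guarantee. In~\cite{AAAMR16}, the unmatched pushes before each block must correspond exactly to the active domain. This invariant is the reason for the two guesses, their consistency formulae and the induction over good prefixes. Our codes maintain no such invariant. Property $(*)$ supplies a code for every bounded execution, and every code has a trace, so no partial concretization map is needed either. Further, \cite{AAAMR16} represents a value by a position and an index, in many possible ways, and each data quantifier becomes a disjunction over $b+n$ indices. Here a value is a single position, and $\tr{\phi}$ has size linear in that of $\phi$ for fixed $\sys$ and $b$.

Defining data equality in MSO by following a value back to its creation was used earlier by Bollig, Cyriac, Gastin and Narayan Kumar~\cite{BCGN12}, for automata with registers and stacks. Property $(*)$ resembles the defining condition of the Stirling permutations of Gessel and Stanley~\cite{GS78}, in which all entries between the two copies of a number exceed it. Recency bounding was later extended to ordered numerical data~\cite{AAAM19}. There reachability is \textsc{ExpTime}-complete and LTL model checking is undecidable. Our proof concerns data compared by equality only.

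\section{Conclusion}

Recency-bounded model checking reduces to MSO over nested words for a simple reason: between two moments at which a value is recent, with none in between, the system touches only younger values. Once values are named by their birth positions, the rest of the reduction restates the semantics in logic. The resulting decision procedure is non-elementary, as is the original one.

\appendix

\section{Recency by Last Access}\label{app:access}

This appendix is not needed for Theorem~\ref{thm:main}. The question about most recently accessed values in~\cite{AAAMR16} comes without a formal definition, and we adopt the following one.

List the variables of each action as $z_1,z_2,\dots$, with the parameters first and then the fresh variables in their order. A pair $(s,j)$ is an \emph{access} to $e$ if $\sigma_s(z_j)=e$. Inspection by a quantifier of a guard does not count as an access. For values accessed before step $t$, write $e\prec_t f$ if the last such access to $e$ lexicographically precedes the last such access to $f$. In an execution this orders $\adom(I_t)$ linearly, by (P). Let $W_t$ consist of the $b$ greatest values of $\adom(I_t)$ under $\prec_t$, or of all of them if there are fewer. An execution, and its run, is \emph{$b$-access-bounded} if every $\sigma_t$ maps the parameters into $W_t$.

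\begin{theorem}
Given a DMS $\sys$, an \MSOFO{} sentence $\phi$ and $b\in\Nat$, it is decidable whether every $b$-access-bounded run of $\sys$ satisfies $\phi$.
\end{theorem}

\begin{proof}
We describe the changes to Section~\ref{sec:proof}.

\emph{Codes.} Each letter of $A$ also contains a permutation $\theta$ of $\{1,\dots,b\}$, and in its block $h_t+i$ points to $h_t-\theta(i)$. Pointers remain definable, and \eqref{eq:birth} and Lemma~\ref{lem:translate} hold as before.

\emph{Validity.} The statement that the step with head $y$ gives the value $w$ to its $j$th variable is a disjunction, over the letters $\langle\alpha,\pi,\theta\rangle$ whose action has such a variable, of $\langle\alpha,\pi,\theta\rangle(y)\wedge\rt(y+\pi(z_j))=w$. For active values, $u\prec_t w$ says that some access to $w$ before step $t$ comes after all accesses to $u$ before step $t$. As $j$ has a finite range, this is expressible in \MSONW{} with $x=h_t$. Use it in place of $u<w$ in $\mathsf{Rec}$. Lemma~\ref{lem:valid} then holds for $b$-access-bounded executions.

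\emph{Encoding.} Rename the values and write the newborn ones as in Lemma~\ref{lem:encode}. Write $W_t$ on both sides of $h_t$, going outwards in the order $\prec_t$ on the left and in the order $\prec_{t+1}$ on the right. Choose $\theta$ to match the two copies, and let $\pi_t(u)$ be the offset of $\sigma_t(u)$ on the right. The whole right side increases under $\prec_{t+1}$, since fresh variables are listed last. Define the edges as before. Only the absence of crossings needs a new argument.

Suppose that $p\nest q$ carries $e$, that $p'\nest q'$ carries $f$, and that $p<p'<q<q'$. Let $p'$ be in block $s$ and $q$ in block $t$. Then $s<t$, since $p'$ is a right position and $q$ is a left position.
\begin{itemize}
\item We have $e\prec_{s+1}f$. If $p$ is in block $s$, this is the order of the right side. Otherwise $e$ is active in $I_s$ by (P) and is not written in block $s$. So $e$ is outside $W_s$ and is not accessed at step $s$, whereas $f$ is in $W_s$ or is born at step $s$.
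\item We have $f\prec_t e$. If $q'$ is in block $t$, this is the order of the left side. Otherwise $f$ is active in $I_t$ by (P) and is outside $W_t$, whereas $e\in W_t$.
\end{itemize}
Neither value is written in blocks $s+1,\dots,t-1$, so neither is accessed at those steps. Hence $\prec_{s+1}$ and $\prec_t$ agree on $e$ and $f$, a contradiction. The rest of the proofs of Lemma~\ref{lem:encode} and Theorem~\ref{thm:main} is unchanged.
\end{proof}

\end{document}
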